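# One Sweep, One Pass: A Short Proof for Demand-Robust Multi-cut

Claude

*Autonomous unpublished manuscript*

## Abstract

Dhamdhere, Goyal, Ravi and Singh gave an $O(\log rm\,\log\log rm)$-approximation for two-stage demand-robust multi-cut in undirected graphs. Here $m$ scenarios are listed explicitly, each with at most $r$ terminal pairs and its own factor by which all edge costs are inflated. We give a short, self-contained proof of this theorem. The rounding makes one pass over the scenarios and at most one sweep for each pair. It is analyzed with a single potential function that is linear in the LP solution. The cost of each stage is bounded separately, so their theorem for stochastic multi-cut follows with no change to the rounding. A different potential gives their $O(\log m)$ bounds for robust and stochastic min-cut.

## 1 Introduction

The demand-robust model was introduced by Dhamdhere, Goyal, Ravi and Singh [3]. A planner buys part of a solution today, learns tomorrow which of several scenarios has occurred, and completes the solution at inflated prices. She is judged by her total cost in the worst scenario.

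Golovin et al. [8] later obtained constant factors for robust and stochastic min-cut. Feige et al. [6] studied implicitly given families of scenarios, and Gupta, Nagarajan and Ravi [9] obtained an $O(\log^2 n/\log\log n)$-approximation for multi-cut on $n$ vertices in such a model. For multi-cut with explicit scenarios, we know of no improvement on the robust bound of [3], and of no other proof of it.

### 1.1 The difficulty with several scenarios

The LP relaxation gives a different metric for each scenario. A small ball in the metric of one scenario contains none of that scenario's pairs, but it may contain pairs of another. Its interior may therefore have to be cut again, and the same first-stage LP volume gets charged repeatedly.

The proof in [3] handles this by divide and conquer. It grows two balls for each pair and splits the volume of each ball between the stages. It assigns a cut to a stage by comparing these volumes, and recurses after each first-stage cut. The final bound comes from adapting the radius lemma of Even et al. [4] and solving a recurrence that involves both first-stage and total volumes. The stochastic version needs an additional preprocessing step.

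### 1.2 Relation to Earlier Techniques

Our proof reuses several ideas. Region growing comes from Leighton and Rao [13] and Garg, Vazirani and Yannakakis [7]. The refinement that loses a doubly logarithmic factor, which appears below as the integral of $1/(a\ln(1/a))$, is due to Seymour [14] and was developed in [4, 5]. Bringmann et al. [2] analyze this refinement with an edge potential proportional to the logarithm of the volume of the edge's component. Theirs is the closest precedent we know for our potential. Anand [1] gives another proof of Seymour's lemma, and Hajiaghayi [12] charges cuts to the binary entropy of a split.

Our rule for choosing a stage buys a scenario in advance when completing it is expensive. Gupta, Nagarajan and Ravi [10], building on [6], use this rule to turn online algorithms into robust ones. A similar single pass over an optimal integral solution appears in the proof of the structural lemma in [3, Section 4.1]. Online rounding was applied to demand-robust LPs for Steiner problems in [11].

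### 1.3 Model and Notation

We are given an undirected graph $G=(V,E)$ with nonnegative rational edge costs $c$, and an explicit list of $m$ scenarios. An edge $e$ costs $c(e)$ in the first stage and $\sigma_k c(e)$ in scenario $k$, where $\sigma_k\ge 0$ is rational. A solution consists of edge sets $E_0,E_1,\dots,E_m$ such that $E_0\cup E_k$ meets the demands of scenario $k$. The *robust* and *stochastic* objectives are, respectively,

$$c(E_0)+\max_{k\ge1} \sigma_k c(E_k)\qquad\text{and}\qquad c(E_0)+\sum_{k\ge1} p_k\sigma_k c(E_k),$$

where the $p_k$ are given rational probabilities.

For a vector $\ell$ indexed by edges, write $c(\ell)=\sum_e c(e)\ell_e$. The graph $G-F$ is obtained by deleting the edge set $F$. Logarithms inside $O(\cdot)$ are taken to be at least 1.

### 1.4 Results

The paper [3] treats several problems. We take its main theorem to be its most general cut result, Theorem 3.4, and prove it at full strength. We also recover its other bounds for cut problems in general graphs, as listed in Figure 1. We do not revisit its structural lemma or its results on min-cut in trees, Steiner trees, vertex cover and facility location.

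| Problem | Bound in [3] | Factor proved here |
|---|---|---|
| Robust multi-cut | $O(\log rm\log\log rm)$, Theorem 3.4 | $4(1+\ln N)(1+\lceil\log_2\log_2N\rceil)$ |
| Stochastic multi-cut | $O(\log rm\log\log rm)$, Theorem 3.6 | $4(1+\ln N)(1+\lceil\log_2\log_2N\rceil)$ |
| Robust and stochastic min-cut | $O(\log m)$, Theorems 2.4 and 3.5 | $4\lceil\log_2(m+1)\rceil$ |

**Figure 1.** Here $N\le 2rm$ is the number of distinct terminals. All our algorithms are deterministic and run in polynomial time. The factors hold against the natural LP relaxation.

### 1.5 Contributions

The simplification comes from weighting each edge by the logarithm of the *number of terminals* in its component. These weights do not depend on the metric, so the resulting potential is linear in the edge lengths.

In Section 2 we show that a sweep from one end of a pair to the other always meets a cut that the drop in potential can pay for. Both sides of the cut contribute to the drop, so we need no second ball, no choice of a smaller side, and no artificial volume at the center. Linearity then separates the two stages in one inequality. This replaces the split volumes and the case analysis on balls, and a telescoping sum replaces the recurrence. The only outside result we use is polynomial-time linear programming.

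In Section 3 we change the weights to obtain the min-cut bounds.

## 2 Robust Multi-cut

**Problem Definition.** Scenario $k$ is a nonempty set $S_k$ of at most $r$ pairs of distinct vertices. It demands that every pair in $S_k$ be disconnected in $G-(E_0\cup E_k)$. A *terminal* is a vertex that occurs in a pair of some scenario. The number $N$ of terminals satisfies $2\le N\le 2rm$.

**Integer Program Formulation.** We use the formulation of [3].

$$
\begin{aligned}
\min\quad & z\\
& z\ge c(x^0)+\sigma_k c(x^k) && \text{for } k=1,\dots,m,\\
& \textstyle\sum_{e\in P}(x^0_e+x^k_e)\ge 1 && \text{for } k=1,\dots,m \text{ and every path } P \text{ joining a pair of } S_k,\\
& x^0,\dots,x^m\in\{0,1\}^E .
\end{aligned}
$$

A *fractional solution* is a list of nonnegative rational vectors $x^0,\dots,x^m$ satisfying the path constraints. Shortest paths separate these constraints, so an optimal fractional solution can be found in polynomial time.

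### 2.1 Algorithm

To keep the arithmetic rational, we use harmonic sums in place of logarithms. Let $h(n)=\sum_{1\le i<n}1/i$, so that $h(0)=h(1)=0$ and

$$h(n)-h(j)\ge\ln(n/j)\qquad\text{for }1\le j\le n. \tag{2.1}$$

Set $L=2+2\lceil\log_2\log_2N\rceil$ and $\alpha=L\,h(N)$.

For $F\subseteq E$, give an edge $e$ the weight $w_F(e)=h(n)$ if it lies in a component of $G-F$ with $n$ terminals. Put $w_F(e)=0$ if $e\in F$. Weights never increase as $F$ grows. For edge lengths $\ell\ge0$, define the potential

$$\Phi_\ell(F)=\sum_{e\in E}c(e)\,\ell_e\,w_F(e).$$

It is linear in $\ell$, and

$$0\le L\,\Phi_\ell(F)\le\alpha\,c(\ell). \tag{2.2}$$

Suppose that terminals $s,t$ lie in the same component $C$ of $G-F$. Let $d(v)$ be the $\ell$-distance from $s$ to $v$ in $G$, and suppose that $d(t)\ge1$. For $\rho\in[0,1)$, let $B_\rho$ be the set of vertices $v$ of $C$ with $d(v)\le\rho$. The *sweep cut* $D_\rho$ consists of the edges of $C$ with exactly one endpoint in $B_\rho$. Deleting it from $G-F$ separates $s$ from $t$. Call it *cheap* if

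$$c(D_\rho)\le L\,\bigl(\Phi_\ell(F)-\Phi_\ell(F\cup D_\rho)\bigr). \tag{2.3}$$

> **Algorithm One-Pass** (input: a fractional solution $x^0,\dots,x^m$)
>
> 1. Set $E_0\leftarrow\emptyset$.
> 2. For $k=1,\dots,m$:
>
>    (a) Set $F\leftarrow E_0$ and $\ell\leftarrow x^0+x^k$. While some pair of $S_k$ is connected in $G-F$, add to $F$ a cheap sweep cut for that pair.
>
>    (b) Let $A_k=F\setminus E_0$. If $c(A_k)\le2\alpha\,c(x^k)$, set $E_k\leftarrow A_k$. Otherwise set $E_k\leftarrow\emptyset$ and $E_0\leftarrow F$.

The path constraints give $d(t)\ge1$ for every pair considered in step 2(a). The first lemma shows that this step can always be carried out. The second bounds the cost of each stage.

**Lemma 2.1** *For any $F$, $\ell$, $s$ and $t$ as above, some sweep cut is cheap.*

**Proof:** Let $W=\int_0^1c(D_\tau)\,d\tau$. If $W=0$, some sweep cut costs nothing and is cheap. Otherwise define

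$$a(\rho)=\frac1W\int_0^\rho c(D_\tau)\,d\tau .$$

This function is piecewise linear and nondecreasing, with $a(0)=0$ and $a(1)=1$.

Fix $\rho$, and let $p$ be the fraction of the terminals of $C$ that lie in $B_\rho$. Since $s\in B_\rho$ and $t\notin B_\rho$, both $p$ and $1-p$ are at least $1/N$. When we delete $D_\rho$, an edge of $C$ with an endpoint in $B_\rho$ is either deleted or left in a component inside $B_\rho$. By (2.1), its weight falls by at least $\ln\frac1p$. In the same way, an edge of $C$ with an endpoint outside $B_\rho$ loses weight at least $\ln\frac1{1-p}$.

For an edge $e=uv$ of $C$ with $d(u)\le d(v)$, let $I_e=[d(u),d(v))\cap[0,1)$. This is the set of radii at which $e$ is cut, and its length is at most $\ell_e$. If $I_e$ meets $[0,\rho)$, then $u\in B_\rho$. If it meets $[\rho,1)$, then $v\notin B_\rho$. Hence

$$\ell_e\bigl(w_F(e)-w_{F\cup D_\rho}(e)\bigr)\ \ge\ \bigl|I_e\cap[0,\rho)\bigr|\ln\frac1p+\bigl|I_e\cap[\rho,1)\bigr|\ln\frac1{1-p}.$$

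Multiply by $c(e)$ and sum over the edges of $C$. With $a=a(\rho)$, this gives

$$\Phi_\ell(F)-\Phi_\ell(F\cup D_\rho)\ \ge\ W\Bigl[a\ln\frac1p+(1-a)\ln\frac1{1-p}\Bigr].$$

Both logarithms are at least $1/N$, because $\ln(1/y)\ge1-y$. Also, as a function of $p$, the bracket is smallest at $p=a$ (Gibbs' inequality, with $0\ln\frac10=0$). So the drop in potential is at least $W g(a(\rho))$, where

$$g(a)=\max\Bigl\{\frac1N,\ a\ln\frac1a+(1-a)\ln\frac1{1-a}\Bigr\}.$$

Now let $\rho$ vary. We have $a'(\rho)=c(D_\rho)/W$ at all but finitely many points, and $g(a)=g(1-a)$. Therefore

$$\int_0^1\frac{c(D_\rho)}{W g(a(\rho))}\,d\rho=\int_0^1\frac{da}{g(a)}\le2\int_0^{1/N}N\,da+2\int_{1/N}^{1/2}\frac{da}{a\ln(1/a)}=2+2\ln\log_2N\le L. \tag{2.4}$$

For some $\rho\in[0,1)$ the first integrand is at most $L$, and that $D_\rho$ is cheap. ∎

**Lemma 2.2** *Algorithm One-Pass returns a feasible solution with $c(E_k)\le2\alpha\,c(x^k)$ for every $k=0,1,\dots,m$.*

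**Proof:** At the end of iteration $k$, the set $E_0\cup E_k$ separates every pair of $S_k$. Afterwards $E_0$ only grows, so the solution is feasible. For $k\ge1$, step 2(b) enforces the cost bound.

It remains to bound $c(E_0)$. Consider iteration $k$ just after step 2(a). Summing (2.3) over the cuts made in that step, and then using linearity and (2.2), we get

$$c(A_k)\ \le\ L\bigl(\Phi_{x^0+x^k}(E_0)-\Phi_{x^0+x^k}(F)\bigr)\ \le\ L\bigl(\Phi_{x^0}(E_0)-\Phi_{x^0}(F)\bigr)+\alpha\,c(x^k).$$

The algorithm replaces $E_0$ by $F$ only when the last term is less than $c(A_k)/2$. In that case

$$c(A_k)\le2L\bigl(\Phi_{x^0}(E_0)-\Phi_{x^0}(F)\bigr).$$

These inequalities telescope over the iterations that change $E_0$. At the end, therefore, $c(E_0)\le2L\,\Phi_{x^0}(\emptyset)\le2\alpha\,c(x^0)$. ∎

**Theorem 2.3** *Robust multi-cut, with $m$ explicit scenarios of at most $r$ pairs each, has a deterministic polynomial-time approximation algorithm with factor*

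$$2\alpha\le4(1+\ln N)\bigl(1+\lceil\log_2\log_2N\rceil\bigr)=O(\log rm\,\log\log rm).$$

**Proof:** Run Algorithm One-Pass on an optimal fractional solution, of value $z\le\mathrm{OPT}$. By Lemma 2.2, for every scenario $k$,

$$c(E_0)+\sigma_kc(E_k)\le2\alpha\bigl(c(x^0)+\sigma_kc(x^k)\bigr)\le2\alpha z.$$

The algorithm makes at most $rm$ sweeps. Each has at most $|V|$ distinct cuts, and (2.3) can be tested for each of them in rational arithmetic. Finally, $h(N)\le1+\ln N$ and $N\le2rm$. ∎

### 2.2 Stochastic Multi-cut

The rounding never consults the objective function, so it applies unchanged to expected cost.

**Theorem 2.4** *Stochastic multi-cut, with $m$ explicit scenarios of at most $r$ pairs each, has a deterministic polynomial-time approximation algorithm with the same factor $2\alpha$.*

**Proof:** Find a fractional solution minimizing $c(x^0)+\sum_{k\ge1}p_k\sigma_kc(x^k)$, and run Algorithm One-Pass. By Lemma 2.2, each term grows by a factor of at most $2\alpha$. ∎

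## 3 Robust and Stochastic Min-cut

In the min-cut problem there is a root $v_0$, and $S_k$ is the single pair $(t_k,v_0)$. Only the component of the root ever needs to be cut again. Weights that reflect this turn Lemma 2.1 into the ordinary region growing of [7]. The resulting factor is weaker than the constants of [8]; we include it to show that the bounds of [3] follow from the same argument.

**Theorem 3.1** *Robust and stochastic min-cut with $m$ explicit scenarios have deterministic polynomial-time algorithms whose cost is at most $4\lceil\log_2(m+1)\rceil$ times the optimum of the LP relaxation.*

**Proof:** Let $u_F$ be the number of indices $k$ for which $t_k$ is connected to $v_0$ in $G-F$. Redefine $w_F(e)$ to be $1+u_F/m$ if $e$ is an edge of the root's component of $G-F$, and $u_F/m$ otherwise. These weights lie in $[0,2]$ and never increase as $F$ grows. Thus (2.2) holds with $L=\lceil\log_2(m+1)\rceil$ and $\alpha=2L$.

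Sweep from $s=t_k$ toward $t=v_0$, and define $W$ and $a(\rho)$ as in Lemma 2.1. As there, we may assume $W>0$. Deleting $D_\rho$ lowers every weight by at least $1/m$. Each edge of $C$ with an endpoint in $B_\rho$ loses a further 1. The drop in potential is therefore at least $W(a(\rho)+1/m)$. In place of (2.4) we have

$$\int_0^1\frac{c(D_\rho)}{W\,(a(\rho)+1/m)}\,d\rho=\int_0^1\frac{da}{a+1/m}=\ln(m+1)\le L,$$

so a cheap sweep cut exists.

The proof of Lemma 2.2 used only linearity, (2.2) and (2.3). Hence each stage costs at most $2\alpha=4L$ times its fractional cost, which proves the claim for both objectives. ∎

## 4 Conclusion and Open Problems

The multi-cut theorem of [3] follows from one estimate for a single cut and one telescoping sum. We have not improved its asymptotic ratio. The relaxation has an integrality gap of $\Omega(\log r)$ already for one scenario [7], and it would be interesting to know whether the robust problem admits an $O(\log rm)$-approximation. In our proof the extra factor arises only in the integral (2.4). Anand [1] leaves open the removal of a similar factor for flow-expander decomposition.

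## References

[1] A. Anand. Greedy region growing: Improved approximations for cutwidth, pathwidth, flow-expander decomposition, and more. arXiv:2610.17237, 2026.

[2] K. Bringmann, N. Fischer, B. Haeupler, and R. Latypov. Near-optimal directed low-diameter decompositions. arXiv:2502.05687, 2025.

[3] K. Dhamdhere, V. Goyal, R. Ravi, and M. Singh. How to pay, come what may: Approximation algorithms for demand-robust covering problems. In *FOCS*, pages 367–378, 2005.

[4] G. Even, J. Naor, S. Rao, and B. Schieber. Divide-and-conquer approximation algorithms via spreading metrics. In *FOCS*, pages 62–71, 1995.

[5] G. Even, J. Naor, B. Schieber, and M. Sudan. Approximating minimum feedback sets and multicuts in directed graphs. *Algorithmica*, 20(2):151–174, 1998.

[6] U. Feige, K. Jain, M. Mahdian, and V. Mirrokni. Robust combinatorial optimization with exponential scenarios. In *IPCO*, 2007.

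[7] N. Garg, V. V. Vazirani, and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM J. Comput.*, 25(2):235–251, 1996.

[8] D. Golovin, V. Goyal, V. Polishchuk, R. Ravi, and M. Sysikaski. Improved approximations for two-stage min-cut and shortest path problems under uncertainty. *Math. Program.*, 149:167–194, 2015.

[9] A. Gupta, V. Nagarajan, and R. Ravi. Thresholded covering algorithms for robust and max-min optimization. arXiv:0912.1045, 2009.

[10] A. Gupta, V. Nagarajan, and R. Ravi. Robust and MaxMin optimization under matroid and knapsack uncertainty sets. arXiv:1012.4962, 2010.

[11] B. Haeupler, D. E. Hershkowitz, and G. Zuzic. Deterministic tree embeddings with copies for algorithms against adaptive adversaries. arXiv:2102.05168, 2021.

[12] M. Hajiaghayi. Logarithmic embeddings into probabilistic spanning trees for distances and capacities. arXiv:2611.05189, 2026.

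[13] F. T. Leighton and S. Rao. An approximate max-flow min-cut theorem for uniform multicommodity flow problems with applications to approximation algorithms. In *FOCS*, pages 422–431, 1988.

[14] P. D. Seymour. Packing directed circuits fractionally. *Combinatorica*, 15:281–288, 1995.
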